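# Self-Enforcing Stream Control in MIMO Systems with Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stream control improves the equilibria of a MIMO interference game by limiting the number of data streams of each link. We ask when selfish links would keep such limits without enforcement. We assume $N$ receive antennas and at least $N$ transmit antennas per link, full-rank direct channels, and cross channels outside a set of measure zero. We take the SNR to be large and the INR to be a large multiple of it, with thresholds that depend on the channels. In this regime, limits $r_1,\dots,r_L\ge 1$ are respected at some Nash equilibrium of the *unconstrained* game, with one degree of freedom per permitted stream, if and only if they sum to $N$. There are then at least $N!/(r_1!\cdots r_L!)$ such equilibria, and this bound is sharp. No equilibrium, with or without rank limits, has more than $N$ degrees of freedom.

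For two links we find all equilibria. There are exactly $3^N-2^{N+1}+2$, with total degrees of freedom ranging from $0$ to $N$. For $N$ links in Rayleigh fading, the limiting number of single-stream equilibria has expectation $2^{N^2+O(N\log N)}$.

**Index Terms**—MIMO systems, cochannel interference, stream control, Nash equilibrium, degrees of freedom, Euler class.

## I. INTRODUCTION

When several multiple-input multiple-output (MIMO) links share a channel, each stream sent by one link occupies a spatial dimension at every other receiver. A link that maximizes its own mutual information by water-filling [2] ignores this cost, and the resulting Nash equilibria can be inefficient [3], [4]. Demirkol and Ingram [3] proposed limiting the ranks of the transmit covariance matrices. Arslan, Demirkol and Song [1] noted that the rank-limited game is non-convex, so standard existence theorems do not apply to it. They replaced rank limits by selection matrices and let the links negotiate the numbers of streams.

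The links in [1] are selfish when they choose covariance matrices, but they are trusted to honor the negotiated limits. This raises a question that does not appear to have been studied: *which stream limits would selfish links keep if nothing held them to the agreement?*

In this paper, we answer the question for almost all channels at high signal-to-noise ratio (SNR) and strong interference. Each receiver has $N$ antennas and each transmitter has at least $N$. The limits that can be kept voluntarily and used fully are exactly those that sum to $N$. For these limits we also prove that the rank-limited game has equilibria. We then count equilibria, exactly for two links and on average for $N$ single-stream links. The two-link count shows that different equilibria can have very different utilities in this regime, whereas the higher-level game of [1] relies on their being similar.

Earlier theory for general MIMO channels mainly concerns uniqueness and convergence under weak interference [1], [5], [6]. The closest results on strong interference are for parallel channels. Scutari, Palomar and Barbarossa [7] obtained equilibria with disjoint frequency bands, including $N!$ of them for $N$ users on $N$ carriers. Rose, Perlaza and Debbah [8] showed that two users on two carriers almost surely have one or three equilibria. Both works use a basis that diagonalizes all channels, which a generic MIMO system lacks. Selfish single-beam responses are studied in [9], stream control with random beams in [10], and selfish interference avoidance is compared numerically with interference alignment in [11].

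Several of our tools come from work on alignment: dimension counting and characteristic classes [12], [13], integral formulas for the number of solutions [14], and eigenvector constructions [15]. In alignment, transmit and receive subspaces are chosen independently. Selfishness ties them together, so our equations involve the unknowns and their conjugates, and the feasibility theorems for alignment do not apply. We also borrow the comparison of random determinants with permanents from McLennan [16], and the idea of reparametrizing an equilibrium graph from Kohlberg and Mertens [17].

Section II gives the model, and Section III studies the equations behind interference-free equilibria. Section IV characterizes self-enforcing limits, Section V counts equilibria, and Section VI concludes. The main proofs are in the appendices.

## II. SYSTEM MODEL

There are $L\ge2$ links, each with $N_r=N\ge2$ receive antennas and $N_t\ge N$ transmit antennas. Link $k$ chooses a positive semidefinite matrix $Q_k$ of trace one and obtains

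$$U_k=\log_2\det\big(I+\rho R_k^{-1}H_{kk}Q_kH_{kk}^\dagger\big),\qquad R_k=I+\eta\sum_{l\ne k}H_{kl}Q_lH_{kl}^\dagger .$$

Here $\rho$ is the SNR, $\eta$ is the interference-to-noise ratio (INR), and we set $t:=\eta/\rho$. Fixed differences between link strengths can be absorbed into the complex matrices $H_{kl}$. The direct channels $H_{kk}$ are arbitrary fixed matrices of rank $N$. "Almost all channels" refers to Lebesgue measure on the cross channels. Constants may depend on the channels, but not on $\rho$ or $\eta$.

We call this the *unconstrained game*. The *game with limits* $r=(r_1,\dots,r_L)$, where $1\le r_k\le N$, also requires $\operatorname{rank}Q_k\le r_k$. We write $|r|=\sum_kr_k$. Equilibrium always means pure Nash equilibrium.

In either game, a best response is supported on the range of $H_{kk}^\dagger$. Restricting each transmitter to this subspace preserves equilibria and utilities. It also preserves statements about almost all, or independent Gaussian, cross channels. We therefore take $N_t=N$ in the analysis. Define

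$$A_{kl}=H_{kk}^{-1}H_{kl},\quad C_k=(H_{kk}^\dagger H_{kk})^{-1},\quad S_k=\sum_{l\ne k}A_{kl}Q_lA_{kl}^\dagger,\quad Z_k=\rho^{-1}C_k+tS_k .$$

Then $U_k=\log_2\det(I+Z_k^{-1}Q_k)$. Let $z_{k,1}\le\dots\le z_{k,N}$ be the eigenvalues of $Z_k$. By water-filling and eigenvalue interlacing, the best responses under the limit $r_k$ are the matrices

$$Q_k=\sum_{i\le r_k}(\mu_k-z_{k,i})^+\,v_{k,i}v_{k,i}^\dagger, \tag{1}$$

where the $v_{k,i}$ are corresponding orthonormal eigenvectors and the water level $\mu_k$ makes the trace one. The unconstrained case is $r_k=N$. A *stream* is a nonzero term of (1), and its rate is $\log_2(\mu_k/z_{k,i})\le\log_2(1+1/z_{k,i})$. We will often use

$$\frac1N\le\mu_k\le1+z_{k,1},\qquad z_{k,1}\ge\frac{\lambda_{\min}(C_k)}{\rho},\qquad z_{k,i}\le\frac{\|C_k\|}{\rho}\ \text{ for } i\le\dim\ker S_k. \tag{2}$$

*Definition 2.1:* The limits $r$ are *self-enforcing* if, for some fixed $t>0$ and all large $\rho$, the unconstrained game has equilibria such that, for every $k$, $\operatorname{rank}Q_k\le r_k$ and $U_k/\log_2\rho\to r_k$ as $\rho\to\infty$.

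## III. THE NULLING EQUATIONS

At high SNR, a selfish link transmits in every direction of $\ker S_k$. If each link transmits only in such directions, the transmit subspaces satisfy

$$V_k\perp A_{kl}V_l\quad\text{for all }k\ne l,\qquad \dim V_k=r_k. \tag{3}$$

We call these the *nulling equations*. In this section we allow $r_k=0$.

Let $\mathcal G_r$ be the product of the Grassmannians of $r_k$-dimensional subspaces of $\mathbb C^N$, and let $P_V$ be the orthogonal projector onto $V$. The solutions of (3) are the zeros of the smooth section

$$\sigma_A(V)=\big(P_{V_k}A_{kl}|_{V_l}\big)_{k\ne l}$$

of the bundle $\bigoplus_{k\ne l}\operatorname{Hom}(V_l,V_k)$ over $\mathcal G_r$. The complex dimension of the base minus the rank of the bundle is

$$\sum_kr_k(N-r_k)-\sum_{k\ne l}r_kr_l=|r|\,(N-|r|). \tag{4}$$

When $|r|=N$, we call a solution *regular* if the real derivative of $\sigma_A$ is invertible there and $\sum_{l\ne k}A_{kl}V_l=V_k^\perp$ for every $k$. Let $n_r$ be the number of solutions.

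*Proposition 3.1:* The following hold for almost all channels.

1) If $|r|>N$, then (3) has no solution.
2) If $|r|=N$, then all solutions are regular and
$$\frac{N!}{r_1!\cdots r_L!}\le n_r<\infty .$$

The lower bound is attained on a nonempty open set of channels.

*Proof:* See Appendix I.

## IV. SELF-ENFORCING STREAM LIMITS

### A. Existence of Equilibria

Each regular solution of (3) gives an exact equilibrium at finite SNR and INR.

*Proposition 4.1:* Let $|r|=N$ with all $r_k\ge1$. Suppose that all solutions of (3) are regular, as holds for almost all channels. There is a constant $c$ with the following properties.

1) If $\rho,\eta\ge c$, the game with limits $r$ has exactly $n_r$ equilibria. Each satisfies $\operatorname{rank}Q_k=r_k$ and $|U_k-r_k\log_2\rho|\le c$ for all $k$.
2) If also $\eta\ge c\rho$, these are exactly the equilibria of the unconstrained game that respect the limits $r$.

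*Proof:* See Appendix II.

In the language of [1], take the selection matrix of link $k$ to be an orthonormal basis of the range of $Q_k$. Part 2) says that no link gains by altering or discarding that matrix. Some lower bound on $\eta/\rho$ is needed for this.

*Example 4.1:* In [1, Example 5.1], $H_{11}=\operatorname{diag}\{2,1\}$, $H_{22}=\operatorname{diag}\{1,2\}$, $H_{12}=H_{21}=I$, and each link is confined to its stronger antenna. The eigenvalues of $Z_k$ are then $1/(4\rho)$ and $(1+\eta)/\rho$. By (1), the links keep this arrangement voluntarily if and only if $\eta\ge\rho-3/4$. At the values used in [1], $\rho=13$ dB and $\eta=10$ dB, both would deviate.

### B. An Upper Bound for All Equilibria

*Proposition 4.2:* The following hold for almost all channels.

1) There is a constant $c$ such that, for all $\rho\ge1$ and $\eta>0$, every equilibrium, with or without limits, satisfies
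$$\sum_kU_k\le N\log_2\rho+c\log_2(2+\rho/\eta).$$
2) If $L>N$, then for every fixed $t>0$ the equilibrium utilities of the unconstrained game are bounded uniformly in $\rho$.

*Proof:* See Appendix III.

*Corollary 4.1:* For almost all channels, the limits $r$ are self-enforcing if and only if $|r|=N$. For every sufficiently large fixed $t$, the largest total mutual information at an equilibrium of the unconstrained game is $N\log_2\rho+O(1)$ if $L\le N$, and $O(1)$ if $L>N$, as $\rho\to\infty$.

*Proof:* Suppose $|r|<N$ and the limits are respected. Then $\dim\ker S_k\ge r_k+1$. By (1) and (2), the unconstrained best response has at least $r_k+1$ streams for large $\rho$, so $r$ is not self-enforcing. All other claims follow from Propositions 3.1, 4.1 and 4.2. ∎

Additional transmit antennas therefore give selfish links no additional degrees of freedom, although cooperating links obtain $LN$ by zero-forcing when $N_t\ge LN$. For generic square channels and $L\ge3$, alignment achieves $L\lfloor2N/(L+1)\rfloor$ degrees of freedom [12]. In the three-link, four-antenna system of [1], this is six, against four at the best equilibrium. For two links with square channels, $N$ is the information-theoretic maximum [18], and the best equilibrium attains it.

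## V. THE NUMBER OF EQUILIBRIA

### A. Two Links

Let $L=2$, and write $A=A_{12}$ and $B=A_{21}$. Suppose that both are invertible, and put $M=(A^\dagger)^{-1}B$. For $|r|=N$, equations (3) become

$$V_2=(BV_1)^\perp,\qquad MV_1=V_1. \tag{5}$$

Suppose also that $M$ has distinct eigenvalues $\lambda_1,\dots,\lambda_N$. Then $V_1$ is spanned by the eigenvectors indexed by some set $\mathcal I$. The derivative of $V\mapsto MV$ at $V_1$ has the eigenvalues $\lambda_j/\lambda_i$, for $i\in\mathcal I$ and $j\notin\mathcal I$. None equals one, so every solution is regular.

*Proposition 5.1:* Let $L=2$. Suppose that $A$ and $B$ are invertible and $M$ has distinct eigenvalues, as holds for almost all channels. There is a constant $c$ such that, for $\rho\ge c$ and $\eta\ge c\rho$, the unconstrained game has exactly $3^N-2^{N+1}+2$ equilibria. They are the following.

1) One equilibrium has both ranks equal to $N$ and $U_1,U_2\le c\rho/\eta$.
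2) For each $d_1,d_2\ge1$ with $d_1+d_2\le N$, exactly
$$\frac{N!}{d_1!\,d_2!\,(N-d_1-d_2)!}$$
equilibria have $\operatorname{rank}Q_1=N-d_2$ and $\operatorname{rank}Q_2=N-d_1$. They satisfy $|U_k-d_k\log_2\rho|\le c$.

If the $|\lambda_i|$ are distinct, then for each split $d_1+d_2=N$ in 2), the equilibrium associated with the $d_1$ eigenvalues of largest modulus is locally asymptotically stable under simultaneous iterative water-filling without inertia.

*Proof:* See Appendix IV.

With four antennas there are thus 51 equilibria, of which 14 have four degrees of freedom and one has none. Once two links are brought close to one of the stable equilibria, stream control can be switched off.

*Example 5.1:* Let $H_{11}=H_{22}=H_{12}=I$ and $H_{21}=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The solutions of (5) assign the beams $(1,\pm\sqrt{-1})^T/\sqrt2$ to the two links in either order. For $\rho=100$ and $\eta=200$, both assignments are equilibria with $U_k\approx6.66$. The full-rank equilibrium $Q_k=I/2$ has $U_k\approx1.16$. Since $M$ has no real eigenvector, Proposition 3.1 fails for real-valued signaling near these channels.

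### B. Many Links in Rayleigh Fading

For $L=N$ and $r=\mathbf 1:=(1,\dots,1)$, Proposition 3.1 guarantees $N!$ solutions, matching the parallel-channel count in [7]. The average is far larger.

*Proposition 5.2:* Let $L=N$, and let the cross channels have independent $\mathcal{CN}(0,1)$ entries. For any fixed direct channels of rank $N$,

$$2^{N(N-1)}N^{-17N}\le E[n_{\mathbf 1}]\le2^{N(N-1)}N^{N}.$$

*Proof:* See Appendix V.

By Proposition 4.1, $n_{\mathbf 1}$ is almost surely the number of single-stream equilibria of the unconstrained game once $\rho$ and $\eta/\rho$ exceed a channel-dependent threshold.

## VI. CONCLUSIONS

For almost all channels with $N_t\ge N_r$, at high SNR and strong interference, every division of $N_r$ streams that gives each link at least one occurs at an equilibrium of the original game. Rank limits cannot produce equilibria with more degrees of freedom. For $L\le N_r$, their role at the level of degrees of freedom is to select among equilibria that already exist.

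We have not treated $N_t<N_r$, or existence in the rank-limited game at moderate INR or with $|r|\ne N_r$. It also remains open whether three or more links can reach these equilibria by a decentralized rule.

## APPENDIX I
## PROOF OF PROPOSITION 3.1

Let $\mathcal A$ be the space of tuples $(A_{kl})_{k\ne l}$, and let $\mathcal X=\{(A,V):\sigma_A(V)=0\}$. For fixed $V$, the map $A\mapsto\sigma_A(V)$ is linear and onto. Hence $\mathcal X$ is a smooth vector bundle over $\mathcal G_r$. By (4), its real dimension is $\dim_{\mathbb R}\mathcal A+2|r|(N-|r|)$. If $|r|>N$, its projection to $\mathcal A$ has measure zero. This proves 1).

Let $|r|=N$. By Sard's theorem, almost every $A$ is a regular value of the projection, which means that all zeros of $\sigma_A$ are nondegenerate. They are finite in number because $\mathcal G_r$ is compact.

Within the fiber of $\mathcal X$ over $V$, the maps $A_{kl}|_{V_l}:V_l\to V_k^\perp$ are arbitrary, and $\sum_{l\ne k}r_l=\dim V_k^\perp$. So the condition $\sum_{l\ne k}A_{kl}V_l=V_k^\perp$ fails only on a null subset of each fiber, and hence of $\mathcal X$. A smooth map between manifolds of equal dimension sends null sets to null sets. Thus all solutions are regular for almost every $A$.

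Give the base and the bundle their complex orientations. The signed number of zeros of a section with nondegenerate zeros is the Euler number of the bundle, and does not depend on the section [19, §11]. We compute it using

$$A_{kl}=I\quad(k<l),\qquad A_{kl}=\Lambda\quad(k>l),$$

where $\Lambda$ is diagonal with distinct positive entries $\lambda_i$.

The equations with $k<l$ make the $V_k$ an orthogonal decomposition of $\mathbb C^N$. Since $\Lambda$ is Hermitian, the remaining equations make each $V_k$ invariant under $\Lambda$. The zeros therefore correspond to the $N!/\prod_kr_k!$ ordered partitions of the coordinates into blocks of sizes $r_k$.

Near such a zero, use the holomorphic chart with basis vectors $w_j=e_j+\sum_ix_{ij}e_i$, where $i$ runs over the indices outside the block of $j$. The functions $f_{ij}=w_i^\dagger A_{kl}w_j$, for $i$ in block $k$ and $j$ in block $l$, express $\sigma_A$ in a complex trivialization. When $k<l$, to first order,

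$$f_{ij}=x_{ij}+\bar x_{ji},\qquad \bar f_{ji}=\lambda_ix_{ij}+\lambda_j\bar x_{ji}.$$

The map $(x_{ij},\bar x_{ji})\mapsto(f_{ij},\bar f_{ji})$ is complex linear with determinant $\lambda_j-\lambda_i\ne0$. The two conjugations each reverse orientation, so their effects cancel. Every zero is thus regular and has sign $+1$.

The Euler number is therefore $N!/\prod_kr_k!$, which gives the lower bound. By compactness and the implicit function theorem, all channels near this example have exactly that many solutions. ∎

## APPENDIX II
## PROOF OF PROPOSITION 4.1

Put $\delta=1/\rho$ and $\epsilon=1/\eta$, so that $Z_k=t(S_k+\epsilon C_k)$ and $t\epsilon=\delta$. Let $\mathcal M$ be the manifold of strategy profiles with $\operatorname{rank}Q_k=r_k$. Fix a solution $V$ of (3), and put $Q^V=(P_{V_k}/r_k)_k$.

*Construction.* By regularity, $\ker S_k=V_k$ at $Q^V$. On $\mathcal M$ we always have $\operatorname{rank}S_k\le N-r_k$, so equality holds near $Q^V$. Let $\Pi_k$ be the spectral projector of $S_k+\epsilon C_k$ for its $r_k$ smallest eigenvalues. It is smooth in $(Q,\epsilon)$ near $(Q^V,0)$.

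The matrix $(S_k+\epsilon C_k)\Pi_k$ vanishes at $\epsilon=0$. It therefore equals $\epsilon D_k$ with $D_k$ smooth, and $Z_k\Pi_k=\delta D_k$. For small positive $\delta$ and $\epsilon$, the unique best response under the limit $r_k$ is

$$\Psi_k(Q;\delta,\epsilon)=\frac{1+\delta\operatorname{tr}D_k}{r_k}\,\Pi_k-\delta D_k .$$

This formula defines a smooth map into $\mathcal M$, also at $\delta=\epsilon=0$. There it depends only on the ranges $W_l$ of the $Q_l$:

$$\Psi_k=P_{\psi_k(W)}/r_k,\qquad \psi_k(W)=\Big(\sum_{l\ne k}A_{kl}W_l\Big)^\perp .$$

In particular, $Q^V$ is a fixed point, and the derivatives of $\Psi$ and $\psi$ there have the same nonzero eigenvalues.

Suppose that the derivative of $\psi$ fixes a tangent vector. Differentiating the identity $P_{\psi_k(W)}A_{kl}P_{W_l}=0$ shows that the derivative of $\sigma_A$ annihilates this vector, so it is zero. The implicit function theorem now gives exactly one fixed point of $\Psi$ in a fixed neighborhood of $Q^V$, for all small $(\delta,\epsilon)$.

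*There are no other equilibria.* At any equilibrium with limits $r$, we have $\dim\ker S_k\ge r_k$. For small $\delta$, (1) and (2) give

$$Q_k=P_{W_k}/r_k+O(\delta),\qquad U_k=r_k\log_2\rho+O(1),$$

where $W_k=\operatorname{range}Q_k$ has dimension $r_k$. Moreover,

$$\operatorname{tr}(P_{W_k}S_k)\le t^{-1}\operatorname{tr}(P_{W_k}Z_k)\le\epsilon r_k\|C_k\| .$$

Every limit point of equilibria as $(\delta,\epsilon)\to0$ is therefore $Q^V$ for a solution $V$ of (3). By compactness, all equilibria lie in the neighborhoods above when $\delta$ and $\epsilon$ are small. This proves 1).

*Removing the limits.* In these neighborhoods, $\mu_k\le2$ and $z_{k,r_k+1}\ge\kappa t$ for a constant $\kappa>0$. If $t>2/\kappa$, then $z_{k,r_k+1}>\mu_k$, so the limited and unconstrained best responses coincide. Conversely, an unconstrained equilibrium that respects the limits is an equilibrium of the limited game. This proves 2). ∎

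## APPENDIX III
## PROOF OF PROPOSITION 4.2

*Part 1).* By Proposition 3.1 and compactness, for almost all channels,

$$\gamma:=\min_{|d|=N+1}\ \min_{V\in\mathcal G_d}\ \sum_{k\ne l}\|P_{V_k}A_{kl}P_{V_l}\|_F^2>0 .$$

Suppose that an equilibrium has $N+1$ streams with $z_{k,i}\le z$, where $z\le1/(2N)$. Let $V_k$ be spanned by those of them that belong to link $k$. By (2), each has power at least $1/(2N)$, so $Q_l\succeq P_{V_l}/(2N)$. Hence

$$(N+1)z\ge\sum_k\operatorname{tr}(P_{V_k}Z_k)\ge\frac{t\gamma}{2N}.$$

It follows that at most $N$ streams have

$$z_{k,i}<z_0:=\min\Big\{\frac1{2N},\frac{t\gamma}{2N(N+1)}\Big\}.$$

By (2), each of these has rate at most $\log_2\rho+O(1)$. There are at most $LN$ other streams, each with rate at most $\log_2(1+1/z_0)$. Summing proves 1).

*Part 2).* Let $\mathrm{WF}(Z)=(\mu I-Z)^+$, with $\mu$ chosen to give trace one. This is the Euclidean projection of $-Z$ onto the strategy set [5], so it is continuous and semialgebraic.

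Suppose that the equilibrium utilities are unbounded for some fixed $t$. Then, along a sequence of equilibria, $z_{k,1}\to0$ for some $k$, and $\rho\to\infty$ by (2). A limit point $Q$ satisfies

$$Q_l=\mathrm{WF}(tS_l)\ \text{ for all }l,\qquad\det S_k=0. \tag{6}$$

We show that the channels admitting (6) for some $t>0$ form a null set.

Fix $k$ and the ranks $s_l=\operatorname{rank}Q_l\ge1$; there are finitely many choices. Let $J_s$ be the projector onto the first $s$ coordinates. By semialgebraic choice [20], there is a semialgebraic map $K$ that assigns to each strategy $X$ an invertible matrix with $X=K(X)J_{\operatorname{rank}X}K(X)^\dagger$.

Put $G_{jl}=A_{jl}K(Q_l)$. Then $S_j=\sum_{l\ne j}G_{jl}J_{s_l}G_{jl}^\dagger$ is a function of $G$ alone, and (6) gives

$$A_{jl}=G_{jl}\,K\big(\mathrm{WF}(tS_l(G))\big)^{-1}.$$

Thus $A$ lies in a semialgebraic image of $\{(G,t):\det S_k(G)=0\}$.

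The condition $\det S_k(G)=0$ says that a matrix of free complex entries, with $N$ rows and $\sum_{l\ne k}s_l\ge L-1\ge N$ columns, has rank below $N$. This has real codimension at least two. Including the parameter $t$, the set has dimension at most $\dim_{\mathbb R}\mathcal A-1$. Semialgebraic maps do not increase dimension [20], so its image is null. ∎

## APPENDIX IV
## PROOF OF PROPOSITION 5.1

Put $\delta=1/\rho$ and $\tau=1/t$. We construct the listed equilibria for small $(\delta,\tau)$. We also show that every sequence of equilibria with $(\delta,\tau)\to0$ has a subsequence consisting of listed ones, which proves that the list is complete. Passing to a subsequence, we may assume that the ranks are constant, that the $Q_k$ and their eigenbases converge, and that each $\mu_k$ converges in $(0,\infty]$.

*Step 1: Unbounded water levels.* Suppose $\mu_1\to\infty$. By (2), $S_1$ is eventually nonsingular, so $Q_2$ has full rank. Then $Z_2+Q_2=\mu_2I$, and taking traces gives $\mu_2\to\infty$. By symmetry, $Q_1$ has full rank too.

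Full-rank equilibria are exactly the positive definite solutions of the square linear system

$$S_k+\tau(Q_k+\delta C_k)=\nu_kI,\qquad\operatorname{tr}Q_k=1\qquad(k=1,2)$$

in the unknowns $Q_k,\nu_k$. At $\tau=0$ this system is nonsingular, with $Q_2\propto(A^\dagger A)^{-1}$ and $Q_1\propto(B^\dagger B)^{-1}$. For small $(\delta,\tau)$ there is therefore exactly one full-rank equilibrium. All eigenvalues of its $Z_k$ are of order $t$, so $U_k=O(\tau)$.

*Step 2: Bounded water levels.* Put $d_1=N-\operatorname{rank}Q_2$ and $d_2=N-\operatorname{rank}Q_1$, so that $d_k=\dim\ker S_k$. Let $T_k$ be the limit of $\operatorname{range}Q_k$, and let $V_k\subseteq T_k$ be the range of $\lim Q_k$.

For unit vectors $x\in\operatorname{range}Q_1$, we have $t\,x^\dagger S_1x\le\mu_1$. In the limit, $T_1\perp AV_2$, so $\dim V_2\le d_2$. On the other hand, (2) shows that $Q_2$ has $d_2$ eigenvalues equal to $\mu_2-O(\delta)$. Using symmetry as well, we obtain

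$$\dim V_k=d_k\ge1,\quad \mu_k\to1/d_k,\quad Q_k\to P_{V_k}/d_k,\quad T_1=(AV_2)^\perp,\quad T_2=(BV_1)^\perp .$$

The other eigenvalues of $Q_1$ tend to zero, so $z_{1,d_1+1}\ge\mu_1-o(1)$. A unit vector $x\in\ker S_1=(A\operatorname{range}Q_2)^\perp$ has $x^\dagger Z_1x=O(\delta)$. By this spectral gap, its distance from $V_1$ tends to zero. Thus $V_1=(AT_2)^\perp$, and likewise $V_2=(BT_1)^\perp$.

Both $(V_1,T_2)$ and $(T_1,V_2)$ therefore solve the nulling equations. By (5),

$$0\ne V_1\subseteq T_1\ne\mathbb C^N$$

are $M$-invariant. Call such a pair a *flag*. Conversely, every flag gives two nulling solutions with $V_2\subseteq T_2$. With $w=N-d_1-d_2$, there are $N!/(d_1!\,d_2!\,w!)$ flags of the given dimensions, and $3^N-2^{N+1}+1$ flags in total.

*Step 3: One equilibrium for each flag.* Take as unknowns:

- subspaces $V_k\subseteq T_k$ near those of the flag;
- Hermitian operators $X_k$ on $V_k$ and $Y_k$ on $F_k:=T_k\cap V_k^\perp$;
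- real numbers $\mu_k$.

Set $Q_k=X_k+\tau Y_k$, where $Y_k$ is absent if $w=0$. Then

$$\tau Z_1=AX_2A^\dagger+\tau(\delta C_1+AY_2A^\dagger).$$

For $X_2$ positive definite, the spectral projector $\Pi_1$ for the $N-d_2$ smallest eigenvalues of this matrix is smooth near $\tau=0$. At $\tau=0$ it projects onto $(AV_2)^\perp$. Since $\Pi_1AX_2A^\dagger\Pi_1=O(\tau^2)$, the matrix $Z_1\Pi_1$ extends smoothly to $\tau=0$, with value $\Pi_1(\delta C_1+AY_2A^\dagger)\Pi_1$.

Consider the equations

$$\operatorname{range}\Pi_1=T_1,\qquad P_{T_1}(Q_1+Z_1\Pi_1-\mu_1I)P_{T_1}=0,\qquad\operatorname{tr}Q_1=1, \tag{7}$$

together with their counterparts for link 2. The system is square. Indeed, given $T_1$, the unknowns $V_1,X_1,Y_1$ have $2d_1w+d_1^2+w^2=(\dim T_1)^2$ real parameters.

Put $\Xi=P_{V_1}A|_{F_2}$ and $\Theta=P_{F_1}A|_{F_2}$. At $\delta=\tau=0$, equations (7) read

$$\begin{gathered}T_1=(AV_2)^\perp,\qquad \Xi Y_2\Theta^\dagger=0,\qquad \Theta Y_2\Theta^\dagger=\mu_1I,\\ X_1+\Xi Y_2\Xi^\dagger=\mu_1I,\qquad \operatorname{tr}X_1=1.\end{gathered} \tag{8}$$

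At the flag, $\Xi=0$. Also $\Theta$ is invertible, because $\Theta x=0$ implies $Ax\perp T_1$, so that $x\in V_2\cap F_2=0$. With these subspaces, the only solution of (8) is

$$\mu_1=1/d_1,\qquad X_1=I/d_1,\qquad Y_2=(\Theta^\dagger\Theta)^{-1}/d_1\succ0,$$

and similarly for the other link.

We check that the linearization at this solution has trivial kernel. Since $Y_2\Theta^\dagger$ is invertible, the second equation of (8) forces $\Xi=0$ to first order. Combined with the first equation, this gives $T_1\perp AV_2$ and $V_1\perp AT_2$ to first order. The equations for link 2 give the corresponding relations for $B$. Both nulling solutions are regular, so all four subspaces have zero variation. The remaining equations then force zero variation of $\mu_k$, $X_k$ and $Y_k$.

The implicit function theorem gives a locally unique solution of (7) for small $(\delta,\tau)$. For $\delta,\tau>0$ it is an equilibrium. Indeed, $Q_k=(\mu_kI-Z_k)\Pi_k$ is positive definite on $T_k$, and the other eigenvalues of $Z_k$ are of order $t$ and so exceed $\mu_k$.

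By (2), $d_k$ streams of link $k$ have rate $\log_2\rho+O(1)$. Its other $w$ streams have power $O(\tau)$ and rate $O(\tau)$. Different flags give different equilibria, since $Q_1$ determines $V_1$ and $T_1$.

Now take the sequence of Step 2. Split $Q_k$ spectrally into the part $X_k$ with its $d_k$ largest eigenvalues and the remainder $\tau Y_k$. These data satisfy (7). Compressing $Z_1\succeq AY_2A^\dagger$ to $F_1$ gives $\Theta Y_2\Theta^\dagger\preceq\mu_1I$. As $\Theta$ has an invertible limit, $Y_2$ is bounded, and likewise $Y_1$. Every limit point solves (8) at the flag. By local uniqueness, the sequence eventually consists of the equilibria just constructed. Adding the equilibrium of Step 1 gives the count.

*Step 4: Stability.* Let $w=0$. The inequalities $z_{k,d_k}<\mu_k<z_{k,d_k+1}$ persist for all profiles near the equilibrium. After one step, iterative water-filling therefore lies in $\mathcal M$ and follows the map $\Psi$ of Appendix II.

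Here $\psi(V_1,V_2)=((AV_2)^\perp,(BV_1)^\perp)$, and its square acts on $V_1$ by $M$. The squared eigenvalues of the derivative of $\psi$ are thus the ratios $\lambda_j/\lambda_i$, for $i\in\mathcal I$ and $j\notin\mathcal I$, and their conjugates. If $\mathcal I$ indexes the eigenvalues of largest modulus, all these ratios have modulus below one. By continuity, the derivative of $\Psi$ at the equilibrium has spectral radius below one for small $(\delta,\tau)$. ∎

## APPENDIX V
## PROOF OF PROPOSITION 5.2

Put $m=N-1$. Parametrize $V_k$ by a unit receive vector $u_k$, viewed as a point of $\mathbb{CP}^m$, through $v_k=H_{kk}^\dagger u_k/\|H_{kk}^\dagger u_k\|$. Equations (3) become $f_{kl}:=u_k^\dagger H_{kl}v_l=0$. Give $\mathbb{CP}^m$ the Fubini–Study metric, of volume $\pi^m/m!$.

*Step 1: An integral formula.* Let $s_{k1},\dots,s_{km}$ be the singular values of the derivative of the projective map $\phi_k:u_k\mapsto v_k$. In the corresponding orthonormal bases, the derivative of $f$ at a zero is

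$$\dot f_{kl}=\sum_{i=1}^m a_{kli}\,\bar x_{ki}+\sum_{i=1}^m b_{kli}\,s_{li}\,x_{li}.$$

For fixed $u$, the variables $f_{kl},a_{kli},b_{kli}$ are distinct entries of $H_{kl}$ in orthonormal bases. They are therefore independent $\mathcal{CN}(0,1)$.

Put $p_{ki}=s_{ki}^2/(1+s_{ki}^2)$ and $q_{ki}=1-p_{ki}$. Let $\Delta$ be the real determinant of the map

$$x\longmapsto\Big(\sum_i\sqrt{q_{ki}}\,a_{kli}\bar x_{ki}+\sum_i\sqrt{p_{li}}\,b_{kli}x_{li}\Big)_{k\ne l}. \tag{9}$$

The Kac–Rice formula [21, Ch. 6] expresses the expected number of zeros as the integral of the density of $f$ at zero times the conditional expected absolute Jacobian. After rescaling the $x_{ki}$, it gives

$$E[n_{\mathbf 1}]=\pi^{-mN}\int_{(\mathbb{CP}^m)^N}\prod_{k,i}(1+s_{ki}^2)\;E|\Delta|\;du .$$

If $\omega$ is the Fubini–Study form, then $\phi_k^*\omega$ is cohomologous to $\omega$. Hence, for all real $y$,

$$\int_{\mathbb{CP}^m}\prod_i(1+ys_{ki}^2)\,du_k=\frac1{m!}\int(\omega+y\phi_k^*\omega)^m=\frac{\pi^m}{m!}(1+y)^m. \tag{10}$$

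Let $\langle\cdot\rangle$ denote the average over independent $u_k$ with densities proportional to $\prod_i(1+s_{ki}^2)$. Then

$$E[n_{\mathbf 1}]=\frac{2^{mN}}{(m!)^N}\,\big\langle E|\Delta|\big\rangle . \tag{11}$$

Fix $u$, and write $\|\Delta\|_h=(E|\Delta|^h)^{1/h}$.

*Step 2: Upper bounds on moments.* Reveal the rows of (9) in $m$ independent rounds. Round $j$ consists of the pairs $(k,k+j)$, with indices modulo $N$. It supplies $2N$ real rows $g$, and $\sum_gE[gg^T]=I$ because $p_{ki}+q_{ki}=1$.

Condition on the earlier rounds, whose rows we may assume linearly independent. Let $\Pi$ project onto their orthogonal complement, which has dimension $2Ni$ with $i=m-j+1$. By the Hadamard and AM–GM inequalities, the current round multiplies the volume spanned by the rows by at most $(\xi/2N)^N$, where $\xi=\sum_g\|\Pi g\|^2$.

The variable $\xi$ is a quadratic form in standard real Gaussians. Its eigenvalues $\alpha$ lie in $[0,1]$ and sum to $2Ni$. Its moment generating function $\prod_\alpha(1-2\alpha\theta)^{-1/2}$ is dominated coefficientwise by $(1-2\theta)^{-Ni}$, as one sees by expanding logarithms. Thus $E[\xi^n]\le(2Ni+2n)^n$ for every integer $n\ge1$. Taking $n=hN$ and multiplying over the rounds gives, for integers $h\ge1$,

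$$\|\Delta\|_h\le\prod_{i=1}^m(i+h)^N=(m!)^N\binom{m+h}{h}^N\le(m!)^NN^{hN}. \tag{12}$$

With $h=1$, (11) and (12) prove the upper bound.

*Step 3: A lower bound on the second moment.* The number $\Delta$ is also the determinant of the complexification of (9). This matrix has $2mN$ rows, indexed by $f_{kl}$ and $\bar f_{kl}$, and its columns are indexed by $x_{ki}$ and $\bar x_{ki}$. Each nonzero entry is some $\sqrt p$ or $\sqrt q$ times one of the symbols $a_{kli},\bar a_{kli},b_{kli},\bar b_{kli}$, and no symbol appears twice. Different perfect matchings of rows to columns therefore give different monomials of degree $2mN$.

For a $\mathcal{CN}(0,1)$ variable $\zeta$, the functions $1,\zeta,\bar\zeta,|\zeta|^2-1$ are orthonormal. Expand $\Delta$ in products of these functions, and keep only the terms of top degree. Bessel's inequality shows that $E[\Delta^2]$ is at least the sum, over perfect matchings, of the products of their weights $p$ and $q$.

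Let $j=\lfloor m/2\rfloor$. In each of the $2N$ column groups $\{x_{ki}\}_i$ and $\{\bar x_{ki}\}_i$, prescribe $j$ columns to be matched through an entry of weight $p$, and the rest through an entry of weight $q$. Each column then has $m$ admissible rows, and each row has $(m-j)+j=m$ admissible columns.

The permanent of an $n\times n$ doubly stochastic matrix is at least $n!/n^n\ge e^{-n}$ [22]. Each prescription therefore admits at least $(m/e)^{2mN}$ matchings. Define

$$\beta_k:=\sum_{\mathcal J\subseteq\{1,\dots,m\},\ |\mathcal J|=j}\ \prod_{i\in\mathcal J}p_{ki}\prod_{i\notin\mathcal J}q_{ki}.$$

Summing over the prescriptions, and using $m!\le e\sqrt m\,(m/e)^m\le N^2(m/e)^m$, we obtain

$$\|\Delta\|_2\ge(m/e)^{mN}\prod_k\beta_k\ge(m!)^NN^{-2N}\prod_k\beta_k. \tag{13}$$

*Step 4: Conclusion.* Hölder's inequality, (12) and (13) give

$$\|\Delta\|_1\ge\frac{\|\Delta\|_2^3}{\|\Delta\|_4^2}\ge(m!)^NN^{-14N}\prod_k\beta_k^3 .$$

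The coefficient of $y^j$ in (10) shows that $\langle\beta_k\rangle=2^{-m}\binom mj\ge1/N$. By independence and Jensen's inequality, $\langle\prod_k\beta_k^3\rangle\ge N^{-3N}$. Substituting in (11) proves the lower bound. ∎
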